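\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\Lng}{\mathcal{L}}
\newcommand{\Kd}{\mathit{Kd}}
\newcommand{\Cd}{\mathit{Cd}}
\newcommand{\LK}{\Lng^{\Kd}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\DF}{\mathsf{DEF}}
\newcommand{\df}{\mathsf{def}}
\newcommand{\Rf}{\mathsf{ref}}
\newcommand{\SPALD}{\mathbb{SPALD}}
\newcommand{\SK}{\mathbb{SPALDK}}
\newcommand{\ax}[1]{\mathsf{#1}}

\title{How to Know What It Means:\\ Completeness for Public Announcement Logic\\ with Knowledge of Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
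Gattinger and Wang proved weak completeness for Public Announcement Logic with Boolean Definitions and left open how to axiomatize its extension with an operator $\Kd$ for knowing the definition.
We solve this problem for a countably infinite vocabulary.
Five more axiom schemes and one finitary rule suffice, on arbitrary frames and under any choice of the conditions $\ax D,\ax T,\ax B,\ax 4,\ax 5$ for each agent.
With a syntactic restriction on derivations, completeness extends to an operator that states definitions explicitly, and an infinitary rule then gives strong completeness.
The usual rules cannot suffice if the number of equations per axiom scheme is bounded.
On the same frame classes, satisfiability is NP-complete for a single Euclidean agent and NEXPTIME-complete otherwise.
\end{abstract}

\section{Introduction}

In \emph{Through the Looking-Glass}, Alice asks Humpty Dumpty for help with the poem \emph{Jabberwocky}. He explains it word by word:
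\begin{quote}
\emph{``Well, `slithy' means `lithe and slimy.' `Lithe' is the same as `active.'\,''}
\end{quote}
After the first sentence Alice knows that two expressions mean the same. But if ``lithe'' is new to her, she still does not know what ``slithy'' means, and she needs the second sentence too.

Gattinger and Wang~\cite{GW} gave a logic for the first kind of knowledge. Each world of their models assigns a Boolean formula to each letter as its definition, and $P\equiv Q$ says that $P$ and $Q$ unfold to the same formula. Their main theorem is that a system $\SPALD$ is weakly complete, on arbitrary frames, for Public Announcement Logic (PAL)~\cite{Plaza} with $\equiv$. For the second kind of knowledge they proposed an operator $\Kd_iP$, ``agent $i$ knows the definition of $P$'', and left its axiomatization open. They also proposed formulas $p:=P$ that state a definition explicitly.

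To see why $\Kd$ needs a new method, suppose Alice knows the definition of $p$ and considers it possible that $p$ means ``$q$ and not $q$'', where $q$ is a word she does not understand. Then the actual definition of $p$ is a contradiction, although the actual world need not have any word for its first conjunct. Thus parts of definitions pass from world to world without being named, and they constrain truth values as they do so. One can no longer choose definitions separately for each maximally consistent set, as in~\cite{GW}.

Our solution is a rule that gives such parts temporary names. We assume a countably infinite vocabulary and allow each agent any combination of seriality, reflexivity, symmetry, transitivity and Euclideanity. In this setting we prove the following.
\begin{itemize}
\item A finitary extension of $\SPALD$ is sound and weakly complete for the language with $\Kd$, announcements included. No auxiliary operator is added (Theorems~\ref{thm:sound} and~\ref{thm:main}).
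\item The same holds with $:=$, under a syntactic restriction on derivations (Theorem~\ref{thm:def}). One infinitary rule then gives strong completeness (Theorem~\ref{thm:strong}).
\item No sound system with only the usual rules and boundedly many equations per axiom scheme is complete (Theorem~\ref{thm:rule}). In particular, finitely many further schemes cannot complete $\SPALD$.
\item Satisfiability is NP-complete for a single Euclidean agent and NEXPTIME-complete in all other cases (Theorem~\ref{thm:complexity}).
\end{itemize}

The closest related work concerns knowing a value. Wang and Fan~\cite{WF} handle announcements by means of a conditional knowing-value operator, and Ding~\cite{Ding} shows that the logic of this operator on arbitrary frames is PSPACE-complete. Values have no structure there. Baltag~\cite{Baltag} and Baltag and Smets~\cite{BS} study equality and uninterpreted function symbols over equivalence relations. Closest of all, Hongyi Wang~\cite{HW} axiomatizes conditional knowledge of natural numbers with zero and successor over equivalence relations, and proves decidability. That proof uses a rule with a fresh constant and passes from non-standard to standard models through a finite model property. We follow the same overall route. However, our values are binary trees which determine truth values, our relations need not be equivalences, and we have no primitive conditional operator. We know of no earlier axiomatization of $\Kd$.

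Section~\ref{sec:lang} fixes the language and Section~\ref{sec:ax} the proof system, whose completeness is shown in Section~\ref{sec:comp}. Sections~\ref{sec:def} to~\ref{sec:cx} treat explicit definitions, the need for a new rule, and complexity.

\section{PAL with Knowledge of Definitions}\label{sec:lang}

\subsection{Language, Models, Semantics}

Fix a countably infinite set $\Prop$ of letters and a finite non-empty set $I$ of agents. The next three definitions are due to~\cite{GW}.

\begin{definition}[Languages]
The languages $\Lng_B$ and $\Lng^+$ are given by
\begin{align*}
P&::=p\mid\neg P\mid(P\land P),\\
\phi&::=p\mid P\equiv P\mid \Kd_iP\mid p:=P\mid\neg\phi\mid(\phi\land\phi)\mid\Box_i\phi\mid[\phi]\phi,
\end{align*}
with $p\in\Prop$ and $i\in I$. Omitting $:=$ gives $\LK$, and omitting $\Kd$ as well gives $\Lng$.
\end{definition}

The symbols $\top,\bot,\lor,\to,\lra,\Diamond_i,\not\equiv$ are the usual abbreviations. We call $P\equiv Q$ an \emph{equation}. A formula is \emph{over} $Z$ if all its letters lie in $Z$. A Boolean formula is \emph{compound} if it is not a letter.

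\begin{definition}[Models]
A \emph{model} $\M=(W,R,V,\DF)$ has a non-empty set $W$, relations $R_i\subseteq W\times W$, and for each $w\in W$ maps $V_w\colon\Prop\to\{0,1\}$ and $\DF_w\colon\Prop\to\Lng_B$. Extend $V_w$ to $\Lng_B$ by the truth tables, and let $\df_w(P)$ result from substituting $\DF_w(p)$ for every letter $p$ in $P$. We require:
\begin{itemize}
\item[(M1)] $\df_w(P)=\df_w(Q)$ implies $V_w(P)=V_w(Q)$.
\item[(M2)] Every letter $c$ occurring in some $\DF_w(p)$ is \emph{self-evident} at $w$, that is, $\DF_w(c)=c$.
\end{itemize}
\end{definition}

Condition (M2) makes $\df_w$ idempotent. Given (M2), condition (M1) is therefore equivalent to $V_w(p)=V_w(\DF_w(p))$ for all letters $p$, and we shall always check it in this form. We write $R_i(w)$ for the set of $R_i$-successors of $w$.

\begin{definition}[Semantics]\label{def:sem}
Negation and conjunction are classical, and
\[\begin{array}{lcl}
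\M,w\vDash p&\iff&V_w(p)=1\\
\M,w\vDash P\equiv Q&\iff&\df_w(P)=\df_w(Q)\\
\M,w\vDash\Kd_iP&\iff&\df_u(P)=\df_w(P)\text{ for all }u\in R_i(w)\\
\M,w\vDash p:=P&\iff&\DF_w(p)=P\\
\M,w\vDash\Box_i\phi&\iff&\M,u\vDash\phi\text{ for all }u\in R_i(w)\\
\M,w\vDash[\phi]\psi&\iff&\M,w\nvDash\phi\text{ or }\M^\phi,w\vDash\psi.
\end{array}\]
Here $\M^\phi$ keeps just the worlds of $\M$ at which $\phi$ is true.
\end{definition}

Throughout, $\Lambda$ assigns to each agent $i$ a set $\Lambda_i\subseteq\{\ax D,\ax T,\ax B,\ax 4,\ax 5\}$. These symbols stand for seriality, reflexivity, symmetry, transitivity and Euclideanity. In a \emph{$\Lambda$-model} each $R_i$ has the properties in $\Lambda_i$. This concerns the initial model only, since an announcement may destroy seriality. We call $\Lambda_i$ \emph{Euclidean} if it contains $\ax5$ or both $\ax B$ and $\ax4$; in both cases $R_i$ is Euclidean. The setting of~\cite{GW} is the one where every $\Lambda_i$ is empty.

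\subsection{Examples}

\begin{example}[Same synonyms, different meanings]
Take two worlds, universal relations, and all letters true. In $\M_1$ both worlds define $q$ as $p$. In $\M_2$ one world defines $q$ as $p$ and the other defines $p$ as $q$. The remaining letters are self-evident. The same equations hold at all four worlds, so $\Lng$ cannot distinguish them. But $\Kd_ip$ holds only in $\M_1$. Hence $\LK$ is strictly more expressive than $\Lng$.
\end{example}

\begin{example}[A part without a name]\label{ex:part}
The reasoning from the introduction shows that the following formula is valid:
\[\Kd_ip\land\Diamond_i(p\equiv(q\land\neg q))\to\neg p.\]
\end{example}

\begin{example}[A circle spread over several worlds]\label{ex:circle}
For $n\ge2$, with indices modulo $n$, let
\[\kappa_n=\neg\bigwedge_{l\in\mathbb Z_n}\bigl(\Kd_ip_l\land\Diamond_i(p_l\equiv(p_{l+1}\land q))\bigr).\]
This is valid, since otherwise the actual definition of each $p_l$ would be longer than that of $p_{l+1}$.
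\end{example}

\section{Axiomatization}\label{sec:ax}

A temporary name should have a definition that everybody knows, that everybody knows that everybody knows, and so on. We express finite stages of this by
\[\Cd^0x=\bigwedge_{i\in I}\Kd_ix,\qquad \Cd^{n+1}x=\Cd^nx\land\bigwedge_{i\in I}\Box_i\Cd^nx.\]
To reach the world where the name is introduced we use \emph{necessity forms}~\cite{Goldblatt}, given by $N::=\sharp\mid\phi\to N\mid\Box_iN$. We write $N(\psi)$ for the result of replacing $\sharp$ by $\psi$.

\begin{definition}[Axioms and Rules]
The system $\SPALD$ of~\cite{GW} has modus ponens, necessitation for each $\Box_i$, all tautologies, the scheme $\Box_i(\phi\to\psi)\to(\Box_i\phi\to\Box_i\psi)$, the \emph{reduction axioms}
\[\begin{array}{ll}
[\phi]p\lra(\phi\to p)&[\phi](P\equiv Q)\lra(\phi\to P\equiv Q)\\{}
[\phi]\neg\psi\lra(\phi\to\neg[\phi]\psi)&[\phi](\psi\land\chi)\lra([\phi]\psi\land[\phi]\chi)\\{}
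[\phi]\Box_i\psi\lra(\phi\to\Box_i(\phi\to[\phi]\psi))\quad&[\phi][\psi]\chi\lra[\phi\land[\phi]\psi]\chi,
\end{array}\]
reflexivity, symmetry and transitivity of $\equiv$, and the following schemes.
\begin{itemize}
\item Equivalence: $P\equiv Q\to(P\lra Q)$.
\item Substitution: $p\equiv P\land Q\equiv Q'\to Q\equiv Q''$, where $Q''$ is $Q'$ with one occurrence of $p$ replaced by $P$.
\item Patterns: $\neg P\equiv\neg Q\lra P\equiv Q$ and $(P\land P')\equiv(Q\land Q')\lra(P\equiv Q\land P'\equiv Q')$.
\item Mismatch: $\neg P\not\equiv(Q\land Q')$.
\item Non-circularity: $p\not\equiv P$, where $P$ is compound and contains $p$.
\end{itemize}
The system $\SK_\Lambda$ for $\LK$ has all of these. It also has, for the members of $\Lambda_i$, the corresponding schemes among
\[\ax D\colon\neg\Box_i\bot,\quad\ax T\colon\Box_i\phi\to\phi,\quad\ax B\colon\phi\to\Box_i\Diamond_i\phi,\quad\ax4\colon\Box_i\phi\to\Box_i\Box_i\phi,\quad\ax5\colon\Diamond_i\phi\to\Box_i\Diamond_i\phi.\]
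Finally it has the five schemes
\[\begin{array}{ll}
\text{(Kd1)}&\Kd_i\neg P\lra\Kd_iP\\
\text{(Kd2)}&\Kd_i(P\land Q)\lra(\Kd_iP\land\Kd_iQ)\\
\text{(Kd3)}&\Kd_iP\land\Kd_iQ\land P\not\equiv Q\to\Box_i(P\not\equiv Q)\\
\text{(Kd4)}&\Kd_iQ\land P\equiv Q\to\bigl(\Kd_iP\lra\Box_i(P\equiv Q)\bigr)\\
\text{(Kd5)}&\Kd_iQ\land P\equiv Q\to\bigl([\phi]\Kd_iP\lra(\phi\to\Box_i(\phi\to P\equiv Q))\bigr)
\end{array}\]
and the rule
\[\text{(Name)}\qquad\frac{\Cd^nx\to N(x\not\equiv P)}{N(\bot)}\qquad\text{where the letter $x$ occurs neither in $N$ nor in $P$.}\]
The rule has a single premise, in which $n$ may be any number. We call $x$ its \emph{name}.
\end{definition}

Read contrapositively, (Name) says that a consistent situation stays consistent when a new, commonly understood word is introduced for one of the meanings in it. It is a relative of Thomason's rules for non-rigid terms~\cite{Thomason}, of the pasting rule of hybrid logic~\cite[Ch.~7]{BRV}, and of the elimination rule in~\cite{HW}. Schemes (Kd3) and (Kd4) have counterparts for values in~\cite{Baltag,HW}.

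\begin{example}
We derive the formula of Example~\ref{ex:part}. Let $Q=(x\land\neg x)$ and assume $\Cd^0x$, $\Kd_ip$ and $p$. Equivalence gives $p\not\equiv Q$, and (Kd1)--(Kd3) give $\Box_i(p\not\equiv Q)$. By Patterns and transitivity we obtain
\[\vdash\Cd^0x\to\bigl(\Kd_ip\land p\to\Box_i(p\equiv(q\land\neg q)\to x\not\equiv q)\bigr).\]
Now (Name) yields $\vdash\Kd_ip\land p\to\Box_i(p\equiv(q\land\neg q)\to\bot)$, as required.
\end{example}

Changing the definition of $x$ in a model may violate (M2). We therefore prove soundness for a wider class of structures. Consider an algebra $(A,\neg,\land)$ with one unary and one binary operation. Call $a$ an immediate part of $\neg a$, $a\land b$ and $b\land a$, and let \emph{proper part} be the transitive closure of this relation. The algebra is \emph{locally free}~\cite{Malcev} if both operations are injective, their ranges are disjoint, and nothing is a proper part of itself.

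\begin{definition}[Algebraic Models]
An \emph{algebraic model} consists of $W$ and $R$ as before, a locally free algebra $A$, subsets $A_P\subseteq A$ for $P\in\Lng_B$, and for each world $w$ homomorphisms $d_w\colon\Lng_B\to A$ and $v_w\colon A\to\{0,1\}$. At $w$, the letter $p$ is true iff $v_w(d_w(p))=1$, and $p:=P$ is true iff $d_w(p)\in A_P$. The other clauses are those of Definition~\ref{def:sem} with $d$ in place of $\df$.
\end{definition}

The sets $A_P$ play no role for $\LK$. Every model is an algebraic model with the same truth relation: take $A=\Lng_B$, $A_P=\{P\}$, $d_w=\df_w$ and $v_w=V_w$.

\begin{theorem}[Soundness]\label{thm:sound}
Every theorem of $\SK_\Lambda$ is valid on algebraic $\Lambda$-models, and hence on $\Lambda$-models.
\end{theorem}
\begin{proof}
The modal and reduction axioms, modus ponens and necessitation are handled as usual. The axioms for $\equiv$ hold because $d_w$ and $v_w$ are homomorphisms and $A$ is locally free. Injectivity of the operations gives (Kd1) and (Kd2), and (Kd3) is immediate. If $\Kd_iQ\land P\equiv Q$ holds at $w$ and $u\in R_i(w)$, then $d_u(Q)=d_w(P)$. So $d_u(P)=d_w(P)$ iff $P\equiv Q$ holds at $u$. This gives (Kd4) and (Kd5).

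For (Name), suppose $N(\bot)$ fails at $w$. Then there is a path from $w$ to some $u$ which follows the boxes of $N$ and satisfies its antecedents. Redefine $d_z(x)$ to be $d_u(P)$ at every world $z$. This affects neither the antecedents nor $d_u(P)$. Now $\Cd^nx$ holds everywhere and $x\equiv P$ holds at $u$, so the premise fails at $w$.
\end{proof}

\section{Completeness}\label{sec:comp}

The canonical model will be algebraic, and its meanings may have infinitely descending chains of parts. To get actual Boolean formulas we must first cut it down to finitely many worlds. This is the purpose of our central lemma.

Say that an algebraic model $\M'$ is \emph{copied} from $\M$ along $h\colon W'\to W$ if it has the same algebra and sets $A_P$, and $d'_s=d_{h(s)}$ and $v'_s=v_{h(s)}$ for all $s\in W'$. Nothing is required of its relations.

\begin{lemma}\label{lem:finite}
If $\phi\in\Lng^+$ is satisfied in an algebraic $\Lambda$-model $\M$, then it is satisfied in an algebraic $\Lambda$-model copied from $\M$ with at most $2^{O(|\phi|^3)}$ worlds. If $I=\{i\}$ and $\Lambda_i$ is Euclidean, then $O(|\phi|)$ worlds suffice.
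\end{lemma}

The proof takes some preparation. \emph{Flat} formulas are built from letters, equations and formulas $p:=P$ by $\neg$, $\land$ and the two \emph{modal} constructions $\Box_i\psi$ and $[\psi]\Kd_iP$. In both modal constructions we regard $\psi$ as the only immediate subformula, and both raise the modal depth by one. As in~\cite{Lutz}, sharing subformulas keeps the cost of announcements low.

\begin{lemma}\label{lem:flat}
Every $\phi\in\Lng^+$ is equivalent on algebraic models to a flat formula with $O(|\phi|)$ distinct subformulas.
\end{lemma}
\begin{proof}
For flat $\alpha$ define $\psi^\alpha$ by recursion on $\psi$. The translation fixes letters, equations and formulas $p:=P$, commutes with $\neg$ and $\land$, and satisfies
\[(\Box_i\psi)^\alpha=\Box_i(\alpha\to\psi^\alpha),\qquad(\Kd_iP)^\alpha=[\alpha]\Kd_iP,\qquad([\chi]\psi)^\alpha=\chi^\alpha\to\psi^{\alpha\land\chi^\alpha}.\]
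By induction, if $\M,w\vDash\alpha$, then $\M^\alpha,w\vDash\psi$ iff $\M,w\vDash\psi^\alpha$. In the last case we use $(\M^\alpha)^\chi=\M^{\alpha\land\chi^\alpha}$. Also by induction, $\psi^\alpha$ has $O(|\psi|)$ subformulas that are not subformulas of $\alpha$, because each clause adds boundedly many. So $\phi^\top$ is as required.
\end{proof}

Until Lemma~\ref{lem:finite} is proved, fix $\M$, let $\Sigma$ be the set of subformulas of $\phi^\top$, and let $n=|\Sigma|$. An \emph{$i$-formula} is a member of $\Sigma$ of the form $\Box_i\psi$ or $[\psi]\Kd_iP$. For worlds $u,z$ we say:
\begin{itemize}
\item $u$ \emph{refutes $\Box_i\psi$ at $z$} if $\psi$ is false at $u$;
\item $u$ \emph{refutes $[\psi]\Kd_iP$ at $z$} if $\psi$ is true at both $z$ and $u$, and $d_u(P)\ne d_z(P)$.
\end{itemize}
An $i$-formula is false at $z$ iff some $u\in R_i(z)$ refutes it at $z$.

\begin{definition}
An \emph{$i$-block for $w$} is a finite set $F$ with a relation $S$ having the properties in $\Lambda_i$, a root $r\in F$, and a map $h\colon F\to W$ with $h(r)=w$, such that the following holds. If $s$ is reachable from $r$ in fewer than $n$ steps and $\mu$ is an $i$-formula, then
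\begin{equation}\label{eq:block}
\M,h(s)\nvDash\mu\iff h(t)\text{ refutes $\mu$ at $h(s)$ for some }t\in S(s).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:block}
For all $i$ and $w$ there is an $i$-block for $w$ with at most $(2n+1)^{2n+1}$ points, and with at most $4n+1$ points if $\Lambda_i$ is Euclidean.
\end{lemma}
\begin{proof}
Write $R$ for $R_i$. For $Y\subseteq W$, let $\Rf(Y)$ be the set of pairs $(z,\mu)$ such that some member of $Y$ refutes the $i$-formula $\mu$ at $z$. Let the \emph{rank} $\rho(Y)\le2n$ be the sum of the following contributions of the $i$-formulas. A formula $\Box_i\psi$ contributes $1$ if $\psi$ fails somewhere in $Y$, and $0$ otherwise. A formula $[\psi]\Kd_iP$ contributes
\[\min\bigl(2,\ |\{d_u(P):u\in Y,\ \M,u\vDash\psi\}|\bigr).\]
Each contribution is monotone in $Y$. Moreover, of two distinct values at least one differs from any given $d_z(P)$. Hence
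\begin{equation}\label{eq:rank}
Y\subseteq Y'\text{ and }\rho(Y)=\rho(Y')\quad\text{imply}\quad\Rf(Y)=\Rf(Y').
\end{equation}
Every $Y$ has a subset of the same rank with at most $2n$ elements which is non-empty if $Y$ is. Fix one and call it the \emph{sample} of $Y$. By~\eqref{eq:rank} it refutes whatever $Y$ refutes. There are three cases.

\emph{Case 1: $\Lambda_i\subseteq\{\ax D,\ax T,\ax B\}$.}
Build a tree whose root is labelled $w$, and in which a node of depth less than $n$ with label $z$ has one child for each member of the sample of $R(z)$. Let $h$ be the labelling. Let $S$ contain the edges to children and a loop at each node of depth $n$. Add the reversed edges if $\ax B\in\Lambda_i$, and all loops if $\ax T\in\Lambda_i$. If $R$ is serial, so is $S$. A node $s$ reachable in fewer than $n$ steps has depth less than $n$. Its successors have labels in $R(h(s))$, and these labels include the sample. This gives~\eqref{eq:block}.

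\emph{Case 2: $\Lambda_i$ is Euclidean.}
In a Euclidean frame $uRu'$ implies $R(u)\subseteq R(u')$. If moreover $u$ has a predecessor, then $uRu$, so $u'Ru$ and $R(u)=R(u')$. Since the members of $R(w)$ are all related to each other, they and their successors have one common successor set $G$. Put $G=\emptyset$ if $R(w)=\emptyset$. Let $F$ consist of $w$ and the samples of $R(w)$ and $G$. Let $S$ be the restriction of $R$ to $F$, and $h$ the inclusion. Each $S(s)$ lies between $R(s)$ and its sample. This gives~\eqref{eq:block} and preserves seriality. The other four properties hold in all subframes of a frame that has them.

\emph{Case 3: $\ax4\in\Lambda_i\subseteq\{\ax D,\ax T,\ax4\}$.}
Let $Y_z$ be the sample of $R(z)$. Define the \emph{principal} worlds inductively: $w$ is principal, and if $z$ is principal, then so is every $u\in Y_z$ with $\rho(R(u))<\rho(R(z))$. Let $F$ consist of $w$ and all members of $Y_z$ for principal $z$, and let $h$ be the inclusion. The rank can drop at most $2n$ times, so $|F|\le(2n+1)^{2n+1}$. For $s,t\in F$ put
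\[sSt\iff\Rf(\{t\}\cup R(t))\subseteq\Rf(R(s)).\]
This relation is transitive. It contains the restriction of $R$ to $F$ because $R$ is transitive, so it is reflexive if $R$ is. The right-to-left direction of~\eqref{eq:block} holds by the definition of $S$.

For each $s\in F$ there is a principal $z$ with $\Rf(R(s))=\Rf(R(z))$. Indeed, if $s$ is not itself principal, then $s\in Y_z$ for a principal $z$, and $R(s)\subseteq R(z)$ have the same rank, so~\eqref{eq:rank} applies. It follows that $S(s)=S(z)\supseteq Y_z$ and $\Rf(Y_z)=\Rf(R(s))$. This gives the other direction of~\eqref{eq:block}, and seriality if $R$ is serial.
\end{proof}

We now glue blocks together, in the manner familiar from fusions of modal logics~\cite{KW}.

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Start with one point $s_0$ such that $\M,h(s_0)\vDash\phi$, and perform $n$ rounds. In each round, consider every point $s$ present at its start and every agent $i$ such that $s$ is in no $i$-block yet. Attach a fresh copy of an $i$-block for $h(s)$, identifying its root with $s$. At the end, give an $i$-loop to every point that is in no $i$-block. The $i$-blocks are pairwise disjoint, so their relations and these loops form a relation $R'_i$ with the properties in $\Lambda_i$. Let $\M'$ be the algebraic model on this frame copied along $h$. The size bounds follow from Lemma~\ref{lem:block}; with one agent only one block is attached.

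Suppose $s$ is reachable from $s_0$ in fewer than $n$ steps. Points created in round $k$ need at least $k$ steps, so $s$ lies in an $i$-block for every $i$. Blocks are joined at single points in a tree-like way. Hence a shortest path from $s_0$ to $s$ passes through the root of this $i$-block and then stays inside it. So~\eqref{eq:block} applies to $s$, with $S(s)=R'_i(s)$.

We claim that if $\psi\in\Sigma$ has modal depth $k$ and $s$ is reachable from $s_0$ in at most $n-k$ steps, then $\M',s\vDash\psi$ iff $\M,h(s)\vDash\psi$. We use induction on $\psi$. The atomic and Boolean cases are immediate. Let $\psi$ be an $i$-formula. The induction hypothesis applies to its immediate subformula at $s$ and at every $t\in R'_i(s)$. Thus $t$ refutes $\psi$ at $s$ in $\M'$ iff $h(t)$ refutes $\psi$ at $h(s)$ in $\M$, and~\eqref{eq:block} proves the claim. Since $\phi^\top$ has depth at most $n$, we get $\M',s_0\vDash\phi$.
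\end{proof}

Finitely many meanings can always be written as Boolean formulas. This classical fact~\cite{Malcev} has a short proof.

\begin{lemma}\label{lem:free}
A finitely generated subalgebra $B$ of a locally free algebra has a finite subset $G$ such that each element of $B$ is the value of exactly one term over $G$. Every element of $B$ outside the ranges of the operations lies in $G$.
\end{lemma}
\begin{proof}
Let $G$ be a minimal finite generating set. The second claim is clear. Suppose two distinct terms have the same value, and take such a pair of least total length. The operations are injective with disjoint ranges, so one of the terms is some $g\in G$. If $g$ occurs in the other term, then $g$ is a proper part of itself. If not, then $G$ is not minimal.
\end{proof}

We turn to the canonical model, using Goldblatt's method of closed theories~\cite{Goldblatt}. A \emph{theory} is a set of formulas containing all theorems and closed under modus ponens. It is \emph{consistent} if it omits $\bot$, and \emph{maximal} if it is consistent and contains each formula or its negation. Let $\mathcal F$ be a countable family of sets of formulas. A theory $T$ is \emph{$\mathcal F$-closed} if, for all necessity forms $N$ and all $\Theta\in\mathcal F$,
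\[N(\neg\theta)\in T\text{ for all }\theta\in\Theta\quad\text{implies}\quad N(\bot)\in T.\]
Put $T+\psi=\{\chi:\psi\to\chi\in T\}$ and $T/i=\{\chi:\Box_i\chi\in T\}$.

\begin{lemma}\label{lem:lind}
Every consistent $\mathcal F$-closed theory extends to a maximal $\mathcal F$-closed theory. If $w$ is a maximal $\mathcal F$-closed theory, then $w$ meets every $\Theta\in\mathcal F$, and whenever $\Box_i\psi\notin w$ there is a maximal $\mathcal F$-closed $u\supseteq w/i$ with $\psi\notin u$.
\end{lemma}
\begin{proof}
If $T$ is a closed theory, then so are $T+\psi$ and $T/i$, because $\psi\to N$ and $\Box_iN$ are necessity forms. Also, $T+\psi$ contains $T\cup\{\psi\}$, and it is consistent iff $\neg\psi\notin T$.

Enumerate all formulas and all pairs $(N,\Theta)$, and build an increasing chain of consistent closed theories. At a formula, add it or its negation. At a pair $(N,\Theta)$ such that $N(\bot)$ is not in the current theory, closure gives a $\theta\in\Theta$ such that $N(\neg\theta)$ is not in it either; add $\neg N(\neg\theta)$. The union of the chain is maximal and closed.

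For the second claim take $N=\sharp$. For the third, extend $(w/i)+\neg\psi$.
\end{proof}

Now fix $\phi\in\LK$ such that $\neg\phi$ is not a theorem. Let $Z$ be its set of letters and $X=\Prop\setminus Z$. Let $\Pi=\{\Cd^nx:x\in X,\ n\ge0\}$, and let $\mathcal F$ consist of the sets $\{x\equiv P:x\in X\}$ for $P\in\Lng_B$.

\begin{lemma}\label{lem:start}
The least theory $T_0$ containing $\{\phi\}\cup\Pi$ is consistent and $\mathcal F$-closed.
\end{lemma}
\begin{proof}
A formula $\psi$ is in $T_0$ iff $\vdash\gamma_1\to(\cdots\to(\gamma_k\to\psi))$ for some $\gamma_1,\dots,\gamma_k\in\{\phi\}\cup\Pi$. We may reorder these premises. Since $\Cd^{n+1}x$ implies $\Cd^nx$, one premise for each $x\in X$ is enough, and then no other premise contains $x$.

Suppose $\bot\in T_0$, and use as few premises from $\Pi$ as possible. There is at least one, so $\vdash\Cd^nx\to N(\bot)$, where $N$ lists the other premises. For a letter $q\ne x$, propositional logic gives $\vdash\Cd^nx\to N(x\not\equiv q)$. Then (Name) gives $\vdash N(\bot)$, contradicting minimality.

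Next suppose $N(x\not\equiv P)\in T_0$ for all $x\in X$. Choose $x$ outside $N$ and $P$. Then $\vdash\Cd^nx\to N'(x\not\equiv P)$ for some $n$, where $N'$ is $N$ prefixed by premises not containing $x$. By (Name) we have $\vdash N'(\bot)$, and so $N(\bot)\in T_0$.
\end{proof}

\begin{definition}[Canonical Model]\label{def:can}
Choose a maximal $\mathcal F$-closed $\Delta\supseteq T_0$. For Boolean formulas over $X$, let $Q\approx Q'$ iff $Q\equiv Q'\in\Delta$, and write $\langle Q\rangle$ for the class of $Q$. Define $\M^c$ as follows.
\begin{itemize}
\item $W$ consists of the maximal $\mathcal F$-closed theories that include $\Pi$ and contain the same equations over $X$ as $\Delta$.
\item $wR_iu$ iff $w/i\subseteq u$.
\item $A$ is the algebra of Boolean formulas over $X$ modulo $\approx$.
\item $d_w(P)=\langle Q\rangle$ for any $Q$ over $X$ with $P\equiv Q\in w$.
\item $v_w(\langle Q\rangle)=1$ iff $Q\in w$.
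\end{itemize}
\end{definition}

\begin{lemma}\label{lem:can}
$\M^c$ is an algebraic $\Lambda$-model, and every element of $A$ is $\langle x\rangle$ for some $x\in X$. If $w\in W$ and $\Box_i\psi\notin w$, then $\psi\notin u$ for some $u\in R_i(w)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lind}, for every $w\in W$ and every $P$ there is an $x\in X$ with $x\equiv P\in w$. Taking $w=\Delta$ gives the claim about elements of $A$.

The relation $\approx$ is an equivalence. By Patterns it is a congruence and the operations of $A$ are injective. By Mismatch their ranges are disjoint. If $\langle x\rangle$ were a proper part of itself, writing out the chain of parts would give a compound $Q$ containing $x$ with $x\approx Q$, against Non-circularity. So $A$ is locally free.

The value $d_w(P)$ exists by the first paragraph, and it is unique because $w$ agrees with $\Delta$ on equations over $X$. By Patterns, $d_w$ is a homomorphism. The map $v_w$ is well defined by Equivalence, and it is a homomorphism because $w$ is maximal.

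Let $\Box_i\psi\notin w$ and take $u$ from Lemma~\ref{lem:lind}. We check that $u\in W$. From $\Cd^{n+1}x\in w$ we get $\Cd^nx\in u$. By (Kd1) and (Kd2), $w$ contains $\Kd_iQ$ for all $Q$ over $X$. So (Kd4) carries the equations over $X$ from $w$ to $u$, and (Kd3) carries the negated ones.

Taking $\psi=\bot$ shows that $R_i$ is serial if $\ax D\in\Lambda_i$. The schemes $\ax T,\ax B,\ax4,\ax5$ give the relation $w/i\subseteq u$ the respective property on the set of all maximal theories~\cite[Ch.~4]{BRV}, and these properties pass to the subset $W$.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
For all $\psi\in\LK$ and $w\in W$ we have $\M^c,w\vDash\psi$ iff $\psi\in w$.
\end{lemma}
\begin{proof}
Call $\psi$ \emph{good} if the claim holds for it at all worlds. Equations are good by the definition of $d_w$, and letters by Equivalence. Good formulas are closed under $\neg$ and $\land$, and by Lemma~\ref{lem:can} under $\Box_i$.

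Given $w$ and $P$, choose $x\in X$ with $P\equiv x\in w$. Then $\Kd_ix\in w$, and $d_u(x)=\langle x\rangle=d_w(P)$ for all $u\in W$. By (Kd4),
\[\Kd_iP\in w\iff\Box_i(P\equiv x)\in w\iff d_u(P)=d_w(P)\text{ for all }u\in R_i(w).\]
So $\Kd_iP$ is good. In the same way, (Kd5) shows that $[\alpha]\Kd_iP$ is good whenever $\alpha$ is.

It remains to show, by induction on $\psi$, that $[\alpha]\psi$ is good for all good $\alpha$. The case $\psi=\Kd_iP$ is done. In every other case $[\alpha]\psi$ is the left side of a reduction axiom. This axiom is both provable and valid, so it suffices that its right side is good. For $\psi=[\chi]\xi$ the right side is $[\alpha\land[\alpha]\chi]\xi$, and we apply the induction hypothesis first to $\chi$ and then to $\xi$. In the remaining cases the right side is built by $\neg$, $\land$ and $\Box_i$ from formulas already known to be good.
\end{proof}

All the pieces for the main theorem are now in place.

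\begin{theorem}[Completeness]\label{thm:main}
For every $\Lambda$, each formula of $\LK$ that is valid on $\Lambda$-models is provable in $\SK_\Lambda$.
\end{theorem}
\begin{proof}
It suffices to satisfy our fixed $\phi$ in a $\Lambda$-model. It is true at $\Delta$ in $\M^c$. By Lemma~\ref{lem:finite} it is satisfied in a finite algebraic $\Lambda$-model $\M'$ copied from $\M^c$. Apply Lemma~\ref{lem:free} to the subalgebra generated by the finitely many elements $d'_s(p)$ with $s\in W'$ and $p\in Z$. Identify the members of $G$ with distinct letters outside $Z$. The subalgebra then becomes the algebra of Boolean formulas over $G$.

On the frame of $\M'$ put
\begin{equation}\label{eq:real}
\DF_s(p)=d'_s(p)\quad\text{and}\quad V_s(p)=v'_s(d'_s(p))\qquad\text{for }p\in Z.
\end{equation}
Make all letters outside $Z$ self-evident. Among them, give each $g\in G$ the value $V_s(g)=v'_s(g)$ and the others arbitrary values. Then (M1) and (M2) hold. Letters of $Z$ have the same truth values as in $\M'$, and $\df_s=d'_s$ on Boolean formulas over $Z$. By induction, formulas over $Z$ have the same truth values in the two structures and in their corresponding restrictions. So $\phi$ is satisfied.
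\end{proof}

\section{Stating the Definition}\label{sec:def}

With $:=$ the language can say that a letter is self-evident, so (M2) becomes visible. A temporary name need not respect (M2), and we must keep track of where this condition is used.

\begin{definition}
The system $\SK^+_\Lambda$ for $\Lng^+$ extends $\SK_\Lambda$ with the reduction axiom $[\phi](p:=P)\lra(\phi\to p:=P)$ and the following schemes, in which $p,q,r,c,c'$ are letters.
\[\begin{array}{lll}
\text{(E1)}&p:=P\to(q:=P\lra p\equiv q)\\
\text{(E2)}&p:=c\to\neg(p:=c')\land p\not\equiv Q&c'\ne c,\ Q\text{ compound}\\
\text{(E3)}&q:=P\land p\equiv\neg q\to p:=\neg P\\
\text{(E4)}&q:=P\land r:=Q\land p\equiv(q\land r)\to p:=(P\land Q)\\
\text{(E5)}&\Kd_ip\land\lambda\to\Box_i\lambda&\lambda\text{ is $p:=P$ or its negation}\\
\text{(E6)}&p\equiv Q\land q:=P\to c:=c&q\text{ occurs in }Q,\ c\text{ occurs in }P
\end{array}\]
An instance of (E6) \emph{commits} the letters $p$ and $c$. A derivation is \emph{clean} if no letter committed in it is also the name in an application of (Name) in it.
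\end{definition}

Cleanness can be read off a derivation, and it cannot be dropped. From $\Kd_ix$, $x\equiv c$ and $c:=c$ we get $\Box_i(x:=c)$, and then $\Box_i(c:=c)$ by an instance of (E6) that commits $x$. Applying (Name) would yield the invalid formula $c:=c\to\Box_i(c:=c)$.

\begin{theorem}\label{thm:def}
A formula of $\Lng^+$ is valid on $\Lambda$-models iff it has a clean derivation in $\SK^+_\Lambda$.
\end{theorem}
\begin{proof}
For soundness, fix a clean derivation. Consider the algebraic $\Lambda$-models with $A=\Lng_B$ and $A_P=\{P\}$ that satisfy the following for all committed $p,c$ and all $w$: if $c$ occurs in $d_w(p)$, then $d_w(c)=c$. This class contains all $\Lambda$-models and validates every axiom used in the derivation. It is closed under changing the values $d_w(x)$ of an uncommitted letter $x$. So the proof of Theorem~\ref{thm:sound} shows that every line is valid on it.

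For completeness, suppose $\neg\phi$ has no clean derivation. Let $Z$ be the set of letters of $\phi$ and $X=\Prop\setminus Z$. Repeat Section~\ref{sec:comp}, counting as theorems the formulas derivable with committed letters in $Z$ and names in $X$. Such derivations are clean and closed under concatenation, and Lemma~\ref{lem:start} uses names from $X$ only.

In Definition~\ref{def:can} we now also require the worlds to agree with $\Delta$ on all formulas $x:=P$ with $x\in X$. By (E5), Lemma~\ref{lem:can} still holds. Put
\[A_P=\{\langle x\rangle:x\in X,\ (x:=P)\in\Delta\}.\]
By (E1), each $A_P$ has at most one element, and $(p:=P)\in w$ iff $d_w(p)\in A_P$. So the Truth Lemma extends to $\Lng^+$. Hence $\phi$ is satisfied in a finite algebraic $\Lambda$-model $\M'$ copied from $\M^c$ along some $h$.

Let $C=\{c\in Z:A_c\ne\emptyset\}$ and write $A_c=\{\bar c\}$. By (E2), the elements $\bar c$ are distinct and lie outside the ranges of the operations. Apply Lemma~\ref{lem:free} to the subalgebra generated by them and by all $d'_s(p)$ with $p\in Z$. Then $G$ contains every $\bar c$. Identify $\bar c$ with $c$, and the other members of $G$ with distinct letters outside $Z$. Under this identification, (E3) and (E4) give by induction
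\begin{equation}\label{eq:const}
A_P=\{P\}\qquad\text{for all $P$ over $C$}.
\end{equation}
Define $\DF$ and $V$ on $Z$ by~\eqref{eq:real}, and outside $Z$ as before.

We check that this is a model. Suppose $c\in C$ occurs in $\DF_s(p)$, where $p\in Z$. In this formula, replace each generator by a letter of $X$ that represents it. We get a $Q$ over $X$ with $p\equiv Q\in h(s)$, and $Q$ contains an $x$ with $(x:=c)\in h(s)$. By (E6) we have $(c:=c)\in h(s)$. Hence $\DF_s(c)=c$ and $V_s(c)=v'_s(\bar c)$. So every generator occurring in $\DF_s(p)$ is self-evident at $s$ and has the truth value given by $v'_s$. This yields (M1) and (M2).

It remains to compare the formulas $p:=P$ over $Z$ in the two structures. If $\DF_s(p)=P$, then $P$ is over $G\cap Z=C$, so $d'_s(p)\in A_P$ by~\eqref{eq:const}. Conversely, let $d'_s(p)\in A_P$, so that $(p:=P)\in h(s)$. Then (E6) with $Q=q=p$ gives $(c:=c)\in h(s)$ for each letter $c$ of $P$. Thus $P$ is over $C$, and~\eqref{eq:const} gives $\DF_s(p)=P$. As before, it follows that $\phi$ is satisfied in the model.
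\end{proof}

Already $\Lng$ is not compact~\cite{GW}, so strong completeness needs an infinitary rule. A remark in~\cite{GW}, credited there to Baltag, suggests reading definitions directly off maximally consistent sets by means of $:=$. The following rule ensures that these sets contain a definition for every letter:
\[\text{(Def)}\qquad\text{from }N(\neg(p:=P))\text{ for all }P\in\Lng_B\text{ infer }N(\bot).\]

\begin{theorem}[Strong Completeness]\label{thm:strong}
Let $\Gamma\cup\{\phi\}\subseteq\Lng^+$. Then $\phi$ is true at every world of a $\Lambda$-model at which $\Gamma$ is true iff $\phi$ can be obtained by modus ponens and \textup{(Def)} from $\Gamma$ and the formulas with a clean derivation in $\SK^+_\Lambda$.
\end{theorem}
\begin{proof}
The rule preserves truth at a world. Indeed, if a path to $u$ falsifies $N(\bot)$, then it falsifies the premise for $P=\DF_u(p)$.

For the converse, take the cleanly derivable formulas as the theorems. By Theorem~\ref{thm:def} these are just the valid formulas, so Lemma~\ref{lem:lind} applies. Let $\mathcal F$ consist of the sets $\{(p:=P):P\in\Lng_B\}$ for $p\in\Prop$. Let $W$ be the set of all maximal $\mathcal F$-closed theories. If $\phi$ cannot be obtained from $\Gamma$, then some member of $W$ contains $\Gamma\cup\{\neg\phi\}$.

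Define $R_i$ as before; it has the properties in $\Lambda_i$ as in Lemma~\ref{lem:can}. Let $V_w(p)=1$ iff $p\in w$, and let $\DF_w(p)$ be the unique $P$ with $(p:=P)\in w$. This is a model, since $p:=P$ validly implies $p\lra P$, and also $c:=c$ for each letter $c$ of $P$.

Letters and formulas $p:=P$ are good in the sense of Lemma~\ref{lem:truth}, and good formulas are closed under $\neg$, $\land$ and $\Box_i$. Given $w$, let $\delta_P\in w$ be the conjunction of the formulas $p:=\DF_w(p)$ for $p$ in $P$. Then $\delta_P\land\delta_Q$ validly implies whichever of $P\equiv Q$ and $P\not\equiv Q$ is true at $w$. So equations are good. Further, $\delta_P$ validly implies
\[\Kd_iP\lra\Box_i\delta_P\qquad\text{and}\qquad[\alpha]\Kd_iP\lra(\alpha\to\Box_i(\alpha\to\delta_P)).\]
So $\Kd_iP$ is good, and so is $[\alpha]\Kd_iP$ for good $\alpha$. By the last paragraph of the proof of Lemma~\ref{lem:truth}, all formulas are good. Hence $\Gamma\cup\{\neg\phi\}$ is satisfied.
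\end{proof}

\section{Why a New Rule Is Needed}\label{sec:rule}

Could further axioms replace (Name)? To make the question precise, let a \emph{scheme} be a formula that may contain formula variables, outside the scope of $\equiv$, $\Kd$ and $:=$. Its instances arise by substituting arbitrary formulas of the language for these variables. Its \emph{width} is the number of distinct equations in it.

An axiom with Boolean metavariables and any side condition on them, such as Non-circularity, counts as an infinite set of schemes of bounded width. In this sense all axioms of $\SPALD$, and all of ours, have width at most three. By the \emph{usual rules} we mean modus ponens, necessitation for $\Box_i$ and for announcements, and replacement of provable equivalents outside the scope of $\equiv$, $\Kd$ and $:=$.

\begin{theorem}\label{thm:rule}
Let $n\ge2$. Consider a system for $\LK$ or $\Lng^+$ which is sound for $\Lambda$-models, has only usual rules, and has as axioms the instances of a set of schemes of width less than $n$. Then it does not prove the valid formula $\kappa_n$ of Example~\ref{ex:circle}.
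\end{theorem}
\begin{proof}
We give a deviant interpretation on the worlds $\mathbb Z_n$, with all relations universal. Let $\sigma_w$ substitute $(p_{w+1}\land q)$ for $p_w$. For $w\in U\subseteq\mathbb Z_n$, evaluate formulas at $w$ in the restriction to $U$ as follows:
\begin{itemize}
\item all letters are true and all formulas $p:=P$ are false;
\item $P\equiv Q$ is true iff $\sigma_w(P)=\sigma_w(Q)$;
\item $\Kd_iP$ is true iff $q$ does not occur in $P$ or $|U|=1$.
\end{itemize}
Connectives, boxes and announcements behave as usual. Call a formula \emph{correct} if it is true for all such $U$ and $w$. The usual rules preserve correctness, and $\kappa_n$ is false for $U=\mathbb Z_n$. So it suffices to show that every axiom is correct.

First, an equation with distinct sides holds at no more than one world. To see this, fix an outermost position at which its two sides have different symbols. If $\sigma_w$ makes the two subformulas at this position equal, they must be $p_w$ and $(p_{w+1}\land q)$. This determines $w$.

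Now take an instance of one of the schemes. Choose fresh letters $e_w$ and change the interpretation so that $e_w$ is true just at $w$. This does not affect the instance. Within the formulas substituted for the variables, replace each equation by the disjunction of the $e_w$ such that it holds at $w$. The result $\alpha$ is an instance of the same scheme and has the same truth values for all $U$ and $w$. It contains fewer than $n$ equations. Hence there is a world $j$ at which no equation of $\alpha$ with distinct sides holds.

We build a genuine model $\M$ on the same frame by cutting the circle at $j$. Let $Z$ consist of $q$, all $p_l$, all $e_w$ and the letters of $\alpha$. Take distinct letters $a_l$ for $l\in\mathbb Z_n$ and $r'$ for $r\in Z$, all outside $Z$. Put $t_j=p_j'$ and
\[t_l=(t_{l+1}\land a_l)\qquad\text{for }l=j-1,j-2,\dots,j-n+1.\]
Let $\DF_w(p_l)=t_l$ and $\DF_w(q)=a_w$, and let $\DF_w(r)=r'$ for the other $r\in Z$. Letters outside $Z$ are self-evident. Make $e_w$ and $e_w'$ true just at $w$, and all other letters true everywhere. Then $\M$ and all its non-empty restrictions are $\Lambda$-models. They agree with the deviant interpretation on letters, on formulas $\Kd_iP$ and on formulas $p:=P$, provided these are over $Z$.

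For the equations, let $Z_j=Z$, and let $Z_w=Z\setminus\{p_w\}$ for $w\ne j$. At $w$ the letters of $Z_w$ have distinct definitions. Each of these definitions is a letter or has the form $(t\land a_l)$ with $l\ne w$, and no formula over $Z$ unfolds to such an $a_l$ at $w$. So none of them is the unfolding of a compound formula over $Z$. By induction, $\df_w$ is injective on formulas over $Z_w$.

For $w=j$ this means that only equations over $Z$ with identical sides hold. For $w\ne j$ we have $\df_w=\df_w\circ\sigma_w$, and $\sigma_w$ maps formulas over $Z$ to formulas over $Z_w$. So an equation $P\equiv Q$ over $Z$ holds at $w$ iff $\sigma_w(P)=\sigma_w(Q)$. By the choice of $j$, the two interpretations agree on all equations of $\alpha$ at all worlds. By induction they agree on all subformulas of $\alpha$, for all $U$ and $w$. Since $\alpha$ is valid, it is correct, and so is the original instance.
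\end{proof}

\section{Complexity}\label{sec:cx}

Lemma~\ref{lem:finite} bounds the number of worlds but not the length of definitions. For the latter we use unification: a solvable finite system of term equations has an idempotent most general unifier, over the symbols of the system, which can be represented by a directed acyclic graph of linear size~\cite{PW}.

For the lower bound we use the following NEXPTIME-complete problem, known as DQBF~\cite{PRA}. The input is a Boolean formula $\chi$ in letters $u_1,\dots,u_n,y_1,\dots,y_m$, together with sets $D_1,\dots,D_m\subseteq\{1,\dots,n\}$. The question is whether there are functions $f_j\colon\{0,1\}^n\to\{0,1\}$, with $f_j$ depending only on the coordinates in $D_j$, such that $\chi$ is true under $u_k=s_k$ and $y_j=f_j(s)$ for every $s\in\{0,1\}^n$.

\begin{theorem}\label{thm:complexity}
For both $\LK$ and $\Lng^+$, satisfiability in $\Lambda$-models is NP-complete if $I=\{i\}$ and $\Lambda_i$ is Euclidean, and NEXPTIME-complete otherwise. The lower bounds hold without announcements.
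\end{theorem}
\begin{proof}
\emph{Upper bounds.} A structure copied from a model is again a model. So a satisfiable $\phi$ has a $\Lambda$-model $\M$ within the bounds of Lemma~\ref{lem:finite}. Let $Z$ be the set of letters of $\phi$. For each world $s$ and each $p\in Z$ take a fresh letter $z_{s,p}$. Treat these letters as variables and all others as constants. Let $P_s$ result from $P$ by replacing each $p$ with $z_{s,p}$.

Call the term equations $P_s=Q_t$ and $z_{s,p}=P$ \emph{candidates}, where $s,t$ are worlds, $p\in Z$, and $P,Q$ are Boolean formulas occurring in $\phi$, letters included. Let $E$ be the set of candidates solved by the substitution $\tau\colon z_{s,p}\mapsto\DF_s(p)$. Let $\sigma$ be a most general unifier of $E$ as above. Then $\tau\circ\sigma=\tau$, so $\sigma$ and $\tau$ solve exactly the same candidates.

On the same frame put $\DF'_s(p)=\sigma(z_{s,p})$ for $p\in Z$, and make all other letters self-evident. Put $V'_s(r)=V_s(\tau(r))$ for every letter $r$. Then $V'_s(\DF'_s(p))=V_s(\DF_s(p))=V'_s(p)$ for $p\in Z$. If $c\in Z$ occurs in $\DF'_s(p)$, then it occurs in $\DF_s(p)$. So the candidate $z_{s,c}=c$ lies in $E$, and $\DF'_s(c)=c$. Thus we have a model. It satisfies $\phi$, because the candidates determine all comparisons of definitions made in evaluating $\phi$.

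The algorithm guesses the frame, the graph representing the definitions, and the values of the relevant letters. This guess is polynomial in $|\phi|$ and the number of worlds. Terms in a shared graph can be compared and evaluated in polynomial time. So the frame conditions, (M1), (M2) and the truth of $\phi$ can be checked in time polynomial in the guess and $|\phi|$.

\emph{Lower bounds.} NP-hardness comes from propositional logic. In the remaining cases we reduce from DQBF, storing the decision tree of each $f_j$ in a single definition. By adding an unused letter $u_n$ we may assume that $n$ lies in no $D_j$. Let $i_0,\dots,i_{n-1}$ all be the only agent if $|I|=1$, and let them alternate between two agents otherwise. Take new letters $a$, $\ell_k$, $p^j_k$ and $r^j$, for $0\le k\le n$ and $1\le j\le m$. For $k<n$ put
\[\lambda^j_k=\begin{cases}
\bigl(\neg u_k\to p^j_k\equiv(p^j_{k+1}\land r^j)\bigr)\land\bigl(u_k\to p^j_k\equiv(r^j\land p^j_{k+1})\bigr)&\text{if }k\in D_j,\\
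p^j_k\equiv p^j_{k+1}&\text{otherwise.}
\end{cases}\]
For $k<n$ let $\beta_k$ be the conjunction of the formulas
\begin{itemize}
\item[(a)] $\Diamond_{i_k}(\ell_{k+1}\land u_{k+1})\land\Diamond_{i_k}(\ell_{k+1}\land\neg u_{k+1})$;
\item[(b)] $L\to\Box_{i_k}(\ell_{k+1}\to L)$, for each literal $L$ over $u_1,\dots,u_k$;
\item[(c)] $\Kd_{i_k}p^j_k\land\Box_{i_k}(\ell_{k+1}\to\lambda^j_k)$, for each $j$.
\end{itemize}
Finally let
\begin{align*}
\beta_n&=\chi\land\bigwedge_j\bigl((y_j\to p^j_n\equiv\neg a)\land(\neg y_j\to p^j_n\equiv(a\land a))\bigr),\\
\Phi&=\ell_0\land\bigwedge_{k=0}^n\Box_{i_0}\cdots\Box_{i_{k-1}}(\ell_k\to\beta_k).
\end{align*}
This formula can be computed in polynomial time.

Suppose $\Phi$ holds at a world $w_\epsilon$ of any model. By (a) and (b) we can choose worlds $w_s$ for the binary strings $s$ of length at most $n$, such that $w_s$ satisfies $\ell_{|s|}$ and gives $u_1,\dots,u_{|s|}$ the values $s$, and $w_{s0},w_{s1}$ are $i_{|s|}$-successors of $w_s$. Let $|s|=k<n$ and $b\in\{0,1\}$. By (c), the definition of $p^j_{k+1}$ at $w_{sb}$ equals that of $p^j_k$ at $w_s$ if $k\notin D_j$. If $k\in D_j$, it is the left or right conjunct of the latter, according to $s_k$. So for $|s|=n$ the definition of $p^j_n$ at $w_s$ depends only on the coordinates of $s$ in $D_j$. By $\beta_n$, its main connective determines the value of $y_j$ at $w_s$. Taking this value as $f_j(s)$ solves the instance.

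Conversely, let $f_1,\dots,f_m$ be a solution. For $|s|=n-1$, let $t^j(s)$ be $\neg a$ if $f_j(s0)=1$, and $(a\land a)$ otherwise. For $|s|=k-1<n-1$, let $t^j(s)$ be $(t^j(s0)\land t^j(s1))$ if $k\in D_j$, and $t^j(s0)$ otherwise. By downward induction, strings of equal length that agree on $D_j$ get the same formula. In the second case we therefore also have $t^j(s)=t^j(s1)$.

Take the strings of length at most $n$ as worlds. At $s$, define $p^j_0$ as $t^j(\epsilon)$, and define $p^j_k$ as $t^j(s_1\cdots s_{k-1})$ when $1\le k\le|s|+1$. If $|s|=k+1$ and $k\in D_j$, define $r^j$ as $t^j(s_1\cdots s_{k-1}(1-s_k))$. In all other cases define $p^j_k$ and $r^j$ as $a$. The remaining letters are self-evident. At $s$, make $\ell_k$ true iff $|s|=k$, make $u_k$ true iff $k\le|s|$ and $s_k=1$, and make $y_j$ true iff $|s|=n$ and $f_j(s)=1$. Other self-evident letters are true, and (M1) fixes the rest.

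For the relations there are three cases.
\begin{itemize}
\item If $I=\{i\}$ and $\Lambda_i\subseteq\{\ax D,\ax T,\ax4\}$, relate $s$ to all its extensions, including $s$ itself.
\item Otherwise, if $I=\{i\}$, then $\Lambda_i\subseteq\{\ax D,\ax T,\ax B\}$. Relate $s$ to itself, its parent and its children.
\item If $|I|\ge2$, make $\{s,s0,s1\}$ an equivalence class of agent $i_{|s|}$ whenever $|s|<n$, and let all other classes be singletons.
\end{itemize}
Each case gives a $\Lambda$-model. Let $|s|=k<n$. The $i_k$-successors of $s$ of length $k+1$ are exactly $s0$ and $s1$. For $k\ge1$, all $i_k$-successors of $s$ extend $s_1\cdots s_{k-1}$, so they agree with $s$ on the definition of $p^j_k$. For $k=0$ this definition is the same everywhere. Hence $\beta_k$ holds at $s$. Also $\beta_n$ holds at the strings of length $n$, so $\Phi$ holds at $\epsilon$.
\end{proof}

\section{Conclusion and Future Work}

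The completeness theorem of Gattinger and Wang extends to knowledge of definitions and to explicit definitions, for every assignment of the conditions $\ax D,\ax T,\ax B,\ax4,\ax5$ to the agents. The main ingredients are a rule that names meanings uniformly across worlds and a finite model construction that leaves meanings unchanged. Parts of definitions that have no name also explain the two negative results. They allow a circle to be spread over arbitrarily many worlds, and they allow one letter to carry an exponentially large table. For unstructured values on arbitrary frames, by comparison, satisfiability stays within PSPACE~\cite{Ding}.

Several questions remain. Our proofs use fresh letters, so they do not cover a fixed finite vocabulary. The gluing of blocks needs independent agents and finite modal depth, so it covers neither interaction axioms nor common knowledge. It would also be pleasant to replace the cleanness condition for $:=$ by a side condition on single inferences. Finally, Naumov and Ros~\cite{NR} treat comprehension as a modality on sentences. A comparison with their logic would call for definitions that contain modalities, another extension proposed in~\cite{GW}.

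\end{document}
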